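# The Price of Correlated Client Availability in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for federated learning (FL) with Markovian client availability deteriorate when the chain mixes slowly. We show that mixing is not needed for fast convergence. Let the clients form independent clusters with stationary availability, and allow arbitrary dependence inside each cluster and across time. Suppose that cluster $c$ carries a fraction $\alpha_c$ of the objective, and that each of its clients appears at least once every $h_c$ rounds. With exact local gradients, a smooth, strongly convex problem of condition number $\kappa$ can then be solved to accuracy $\epsilon$ in
$$\Big(\sqrt\kappa+\max_c\,h_c\big(1+\sqrt{\alpha_c\kappa}\big)\Big)\ln(1/\epsilon)$$
rounds, up to a subpolynomial factor. For every choice of $(\alpha_c,h_c)_c$, a matching lower bound holds for all randomized algorithms, even when rounds are independent. The algorithm rests on a recursion that erases what the iterates reveal about the schedules of some clients, without waiting for slower ones.

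## I. Introduction

In FL [2], a server trains a model with clients that come and go on their own schedules. Rodio, Faticanti, Marfoq, Neglia and Leonardi [1] modeled these schedules by a Markov chain $\boldsymbol P$. Their bound for `FedAvg` contains the factor $1/\ln(1/\lambda(\boldsymbol P))$, where $\lambda(\boldsymbol P)$ is determined by the second eigenvalue. They proposed to exclude rare or strongly correlated clients, and left a corresponding rule for spatial correlation open.

A bound for one algorithm does not tell us what correlation must cost. Consider a phone that is charged at the same personal hour every day. Its availability never mixes, so spectral bounds say nothing. The server can wait for everyone before each step, but it then takes one step per day. It can instead use clients as they arrive, but its iterates then depend on an arrival order that is never redrawn.

This paper determines the cost of correlation for independent clusters with arbitrary stationary dynamics. The answer is
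$$\Phi:=\sqrt\kappa+\max_c\,h_c\big(1+\sqrt{\alpha_c\kappa}\big).\tag{1}$$
The formula has three consequences:

1. Temporal correlation enters only through the length $h_c$ of absences.
2. Spatial correlation enters only through the importance $\alpha_c$ of a cluster.
3. Clusters combine through a maximum, each with its own time scale.

For example, put half of the importance on $M^2$ independent clients of period $M$, and half on $M^4$ independent clients of period $M^2$, all with random phases. Waiting for everyone costs order $M^2\sqrt\kappa$ rounds. A bound based on the longest absence and the largest importance would give $M\sqrt\kappa$. Formula (1) gives $\sqrt\kappa+M^2$, which for large $\kappa$ is the cost of full participation.

Section II gives the model and earlier work. Section III states the results, Section IV describes the algorithm, and Section V discusses limitations. The proofs are in the Appendix.

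## II. Background and Related Works

A set $\mathcal K$ of $N$ clients, with importances $\alpha_k>0$ summing to one, seeks the minimizer $w^*$ of
$$F(w)=\sum_{k\in\mathcal K}\alpha_kF_k(w),\qquad w\in\mathbb R^d.$$
In round $t$ the server observes the available set $A_t$. It sends query points to clients in $A_t$ and then receives their gradients. Availability is exogenous: it is independent of the functions and of the server's coins. The server knows $w_0$ and $R>0$ with $\|w_0-w^*\|\le R$. An output $\hat w$ is *$\epsilon$-accurate* if $\|\hat w-w^*\|^2\le\epsilon R^2$.

Guarantees under Markovian sampling depend on a spectral gap, a mixing time or a hitting time [1], [3], [4]. Other analyses cover arbitrary or non-stationary participation [5]–[8], and [9] obtains linear convergence with unknown participation probabilities. To our knowledge, none yields the discount $\sqrt{\alpha_c}$ in (1) without mixing. Under independent uniform sampling, this discount corresponds to the optimal finite-sum complexity $N+\sqrt{N\kappa}$ [10], [11].

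The closest work concerns the reuse of randomness. Clients with one common period resemble a dataset that is shuffled once. For that setting, Shamir [12] proves fast rates for well-conditioned least squares, and [13] proves unaccelerated rates for general losses. Saks and Zhou [14] showed that a random seed can be reused if each output is randomly rounded; see also [15]. Jin, Karmarkar, Sidford and Wang [16] add noise to reuse samples across the outer iterations of variance-reduced methods.

These reuse arguments require a highly accurate inner solver. With heterogeneous time scales we do not have one, because fast clients must be reused long before the slow ones have all appeared. Our main new step, Lemma 5, produces an output that is only moderately accurate but almost insensitive to the fast clients' schedules.

We borrow random rounding from [14], accelerated proximal iterations from [17], per-client anchors from [18], and nested gradient differences from [19]. The lower bound splits Nesterov's quadratic [20] among clients, as in [11], [21]. It uses a rotation argument in the spirit of [22].

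## III. Analysis

### A. Main assumptions

**Assumption 1 (Independent clusters).** *$\mathcal K$ is partitioned into clusters $c$, and the processes $(A_t\cap c)_{t\ge1}$ are mutually independent.*

**Assumption 2 (Stationarity).** *For each client $k$, the sequence $(\mathbb 1\{k\in A_t\})_{t\ge1}$ is stationary.*

**Assumption 3 (Regularity).** *Each $F_k$ is $L$-smooth and $\mu$-strongly convex.*

We write $\kappa=L/\mu$ and $\alpha_c=\sum_{k\in c}\alpha_k$. No Markov property or ergodicity is assumed. Given integers $h_c\ge1$, let $\mathcal E_T$ be the event that every client of every cluster $c$ is available at least once in every $h_c$ consecutive rounds of $\{1,\dots,T\}$.

### B. Main theorems

**Theorem 1 (Convergence without mixing).** *Let Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1/3]$. Given $L$, $\mu$, the importances, the clusters and the numbers $h_c$, Algorithm 1 stops after a deterministic number*
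$$T\le\Phi\,\ln\frac1\epsilon\cdot\exp\Big(O\Big(\ln^{2/3}\frac{dN\kappa\ln(1/\epsilon)}{\delta}\Big)\Big)\tag{2}$$
*of rounds. It requests at most two gradients per client per round. Its output is $\epsilon$-accurate with probability at least $\mathbb P(\mathcal E_T)-\delta$.*

The proof is in Appendix A. The next result, proved in Appendix B, is a converse.

**Theorem 2 (Lower bound).** *Let $\kappa\ge2$, $\beta\in(0,1]$ and $\epsilon\le(\beta/13)^2$. There is an integer*
$$n_\beta=\Omega\Big(\frac{(1+\sqrt{\beta\kappa})\ln(1/\epsilon)}{\ln(2/\beta)}\Big),\qquad 1\le n_\beta=O\big(\sqrt\kappa\ln(1/\epsilon)\big),$$
*with the following property. Fix an availability process. Suppose that a randomized algorithm with $T$ rounds and at most $Q$ queries is $\epsilon$-accurate with probability above $7/8$ on every quadratic instance of dimension $20(Q+1)n_\beta^2$ that satisfies Assumption 3.*

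*(a) Suppose a set of clients of importance at least $\beta$ meets $A_t$ with probability at most $1/h$ in each round. Then $T\ge hn_\beta/2$.*

*(b) Suppose there are $m=\lceil4\ln(2T)\rceil$ independent clusters, each of importance at least $\beta$. Suppose each is entirely absent from any given window of $h$ rounds with probability at least $1/4$. Then $T\ge hn_\beta/(2m)$.*

Applied to $\mathcal K$ with $h=1$, part (a) gives the term $\sqrt\kappa$. Now let each cluster appear as a whole once every $h_c$ rounds, with a uniform phase. Part (a) then gives every other term of $\Phi$, up to a logarithm. Thus, for small $\epsilon$ and polynomially large dimension, (2) is optimal up to its subpolynomial factor for every profile $(\alpha_c,h_c)_c$.

The same lower bound holds if cluster $c$ appears independently in each round with probability $1/h_c$. So no stationary temporal correlation with absences shorter than $h_c$ is substantially harder than independent rounds.

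Part (b) gives optimality for an individual process, even when clients stay online for long periods. It requires logarithmically many clusters comparable to the one that attains the maximum in (1).

### C. Two-state Markov availability

In the clustered model of [1], cluster $c$ switches on and off as a whole. It follows a two-state chain with availability $\pi_c$ and second eigenvalue $\lambda_c$.

**Corollary 1.** *For independent stationary two-state clusters, Theorem 1 holds, up to a logarithmic factor, with failure probability $2\delta$ and*
$$\Phi=\sqrt\kappa+\max_c\frac{1+\sqrt{\alpha_c\kappa}}{\pi_c(1-\lambda_c)}.$$
*In the regime of Theorem 2, this is optimal up to a subpolynomial factor whenever a maximizing cluster has $\pi_c\le1/2$ and at least $\lceil4\ln(2T)\rceil$ clusters share its parameters.*

*Proof.* Let $b_c=1/(\pi_c(1-\lambda_c))$. The cluster misses a window of $h$ rounds with probability $(1-\pi_c)(1-1/b_c)^{h-1}$. Taking $h_c\ge1+b_c\ln(NT/\delta)$ gives $\mathbb P(\mathcal E_T)\ge1-\delta$. Since (2) is linear in the $h_c$, such a choice costs a logarithmic factor. For the converse, apply Theorem 2(b) with $h=\lceil b_c/2\rceil$. ∎

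### D. Excluding clients

Suppose that clusters of total importance $a\le1/2$ are excluded. Let $F_B$ be the renormalized objective and $w_B^*$ its minimizer. As in [1], let $\Gamma=\max_k(F_k(w^*)-\min F_k)$. Then $\|\nabla F_B(w^*)\|\le2a\sqrt{2L\Gamma}$, so
$$\|w_B^*-w^*\|^2\le8a^2\kappa\Gamma/\mu.$$
Theorem 1 applies to the remaining clusters. Because (1) is a maximum, this suggests a single rule for both kinds of correlation.

*Guideline: rank clusters by the index $h_c(1+\sqrt{\alpha_c\kappa})$, and exclude only those whose index exceeds the round budget. Excluding clusters of index below $\sqrt\kappa$ cannot improve $\Phi$ by more than a constant factor.*

## IV. Proposed Algorithm

Let $f_k=F_k-\frac\mu2\|\cdot\|^2$, which is convex and $L$-smooth. The server keeps one *anchor* $a_k\in\mathbb R^d$ per client. We write $\mathbf a=(a_k)_k$ and $\bar{\mathbf a}=\sum_k\alpha_ka_k$.

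### A. Core steps

The algorithm works with regularizations $\mu_0>\dots>\mu_J=\mu$. Higher levels run on longer time scales. Its parameters are
$$I=\Big\lceil\log_4\frac{4\kappa}{\epsilon\delta}\Big\rceil,\quad\Lambda=\ln\frac{3dN\kappa I}\delta,\quad B=\big\lceil e^{1000\Lambda^{2/3}}\big\rceil,\quad\sigma=B^{-6},$$
$$n=\lceil16B\ln B\rceil,\quad r=42+\Big\lceil\frac{2\Lambda}{\ln B}\Big\rceil,\quad J=14+\lceil\log_B\sqrt\kappa\rceil,\quad\mu_\ell=\mu B^{2(J-\ell)}.$$
The *level* $j(c)$ of a cluster, and of its clients, is the largest $j\le J$ such that
$$\mu_j\ge B^{26}\alpha_cL.\tag{3}$$
The value $j=1$ always qualifies. Set $H_\ell=B^\ell\lceil\max_ch_cB^{-j(c)}\rceil$, so that $H_{j(c)}\ge h_c$.

At level $\ell$, the server waits for all clients of level at most $\ell$ and samples the others as they arrive. Each call of level $\ell$ erases the influence of the arrival times of level-$\ell$ clients.

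---

**Algorithm 1: `EraseFed`**

**Main.** Set all $a_k\leftarrow w_0$ and $\Delta\leftarrow\sqrt{2L}R$. Repeat the following $I$ times, then output $\bar{\mathbf a}$.

1. Spend $H_J$ rounds collecting $g=-\sum_k\alpha_k\nabla f_k(a_k)$.
2. Set $\mathbf a\leftarrow\mathrm{Solve}_J(\mathbf a,g,\Delta)$ and $\Delta\leftarrow\Delta/2$.

**$\mathrm{Solve}_0(\mathbf a,g,\Delta)$.** Return anchors all equal to $g/\mu_0$.

**$\mathrm{Solve}_\ell(\mathbf a,g,\Delta)$, for $\ell\ge1$.**

1. Select clusters of level $\ell$ and issue their tickets (Section IV-B).
2. Set $\mathbf b\leftarrow\mathrm{Refine}_{\ell,r}(\mathbf a,g,\Delta)$.
3. Reset $b_k\leftarrow a_k$ for all clients of the selected clusters.
4. Draw $\zeta$ uniformly from $[0,1)$. Round each coordinate of $b_k$ down to the grid $\eta_k(\mathbb Z+\zeta)$, where $\eta_k=\sigma\Delta/\sqrt{(\mu_\ell+L)dN\alpha_k}$. Return $\mathbf b$.

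**$\mathrm{Refine}_{\ell,i}(\mathbf a,g,\Delta)$.** If $i=0$, return $\mathrm{Move}_\ell(\mathbf a,g,\Delta)$. Otherwise:

1. Set $\mathbf b\leftarrow\mathrm{Refine}_{\ell,i-1}(\mathbf a,g,\Delta)$.
2. Spend $H_\ell$ rounds measuring $g'=g-\hat S(\mathbf b)+\hat S(\mathbf a)$, with $\hat S$ as in (5).
3. Return $\mathrm{Refine}_{\ell,i-1}(\mathbf b,g',2\Delta/B)$.

**$\mathrm{Move}_\ell(\mathbf a,g,\Delta)$.** Idle for $H_\ell$ rounds. Set $\nu=\mu_{\ell-1}-\mu_\ell$ and $x_0=z_0=\bar{\mathbf a}$. For $i=0,\dots,n$ do the following, then return $\mathbf b^n$.

1. Set $y_i=(Bx_i+z_i)/(B+1)$.
2. Set $\mathbf b^i=\mathrm{Solve}_{\ell-1}(\mathbf a,\,g+\nu y_i,\,3B^2\Delta)$.
3. Set $x_{i+1}=\bar{\mathbf b}^i$ and $z_{i+1}=x_i+B(x_{i+1}-x_i)$.

---

A *call* means an invocation of $\mathrm{Solve}$. The timetable of all calls and all values of $\Delta$ are deterministic. Let $T_\ell$ be the duration of a call of level $\ell$. For $\ell\ge1$, such a call contains $2^r$ moves, each of length $T'_\ell=H_\ell+(n+1)T_{\ell-1}$.

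### B. Estimators

For $k\in c$, define the capped waiting time
$$W_k(u)=\min\big\{h_c-1,\ \inf\{i\ge0:k\in A_{u+i}\}\big\}.$$
A call of level $j$ selects each cluster $c$ of level $j$ independently with probability $\sigma^2$. For a selected cluster, it independently draws:

- a representative $k_c$, equal to $k\in c$ with probability $\alpha_k/\alpha_c$;
- a round $u$, uniform over the rounds of the call's moves.

Let $\tau_c$ be $u+W_{k_c}(u)$, wrapped cyclically into the move that contains $u$. The pair $(\tau_c,k_c)$ is the cluster's *ticket*. Unselected clusters have $\tau_c=\infty$. By Lemma 1, $\tau_c$ equals each round of each move with probability $p_j=\sigma^2/(2^rT'_j)$.

Time $t$ means the instant after round $t$. A ticket has *expired* by time $t$ if $\tau_c\le t$. During a call of level $\ell$, every cluster of level at least $\ell$ has a ticket from this call or from an enclosing one. For its clients, put
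$$Z_k(t)=\frac{\mathbb 1\{\tau_c>t\}}{\mathbb P(\tau_c>t)}.\tag{4}$$
For clients of lower level, put $Z_k(t)=1$. A measurement of level $\ell$ that starts at time $t$ uses
$$\hat S(\mathbf a)=\sum_{c:\,j(c)\le\ell}\ \sum_{k\in c}\alpha_kZ_k(t)\nabla f_k(a_k)+\sum_{c:\,j(c)>\ell}\frac{\alpha_c\,\mathbb 1\{t<\tau_c\le t+H_\ell\}}{p_{j(c)}H_\ell}\nabla f_{k_c}(a_{k_c}).\tag{5}$$

On $\mathcal E_T$, the server can compute (5). Every client in the first sum appears within $H_\ell$ rounds. Its weight is known, because the measurement lies between moves of level $\ell$, where $Z_k(t)$ depends only on the server's coins.

For the second sum, a wrapped ticket always lands in the idle part of its move. A ticket in the measurement window is therefore unwrapped. It is the first round from $u$ onward in which $k_c$ is available, which the server recognizes when it occurs.

### C. Computation/communication cost

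Measurements do not overlap, so each client evaluates at most two gradients per round. Clients keep no state.

Let $E=20\cdot2^r\ln B$. Since $r\le45\Lambda^{1/3}$ and $J\le16\Lambda^{1/3}$, the choice of $B$ gives $E^J\le B$. From $T_0=0$ and $T_\ell\le2^r((n+1)T_{\ell-1}+2H_\ell)$ we get
$$T_\ell\le E^\ell H_\ell\le BH_\ell.\tag{6}$$
We also have $B^J\le B^{15}\sqrt\kappa$. Maximality in (3) gives $B^{J-j(c)}\le\max\{1,B^{14}\sqrt{\alpha_c\kappa}\}$. Hence $H_J\le B^{15}\Phi$, and
$$T=I(H_J+T_J)\le2IB^{16}\Phi,$$
which implies (2).

Each call has at most $2^r(n+1)\le EB$ direct sub-calls. The whole run therefore contains at most $I(EB)^J\le IB^{16}\sqrt\kappa$ calls of positive level.

## V. Discussion

### A. Some overhead is necessary

The last factor in (2) cannot be replaced by a constant. Take $N$ independent clients of equal importance and period $h$, with $N$ and $h$ even.

With probability $2^{-N}$, the first half of the clients have their phases in the first half of the period, and the others in the second half. Apply Lemma 6 to these two sets. For large $\kappa$ and $d$, a failure probability below $2^{-N-1}$ then requires $\Omega(h\sqrt\kappa\ln(1/\epsilon))$ rounds. We do not know whether a polylogarithmic factor suffices in (2).

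### B. Scope

Theorem 1 is a complexity result. Its constants are far too large for practice, and we report no experiments. It uses exact local gradients, whereas [1] allows stochastic ones. The server must know the clusters and the numbers $h_c$, but no transition probabilities. Stationarity is used only in Lemma 1.

Outside the cases of Theorem 2, a particular process can be easier than (1) indicates. For instance, a single slow cluster may stay online for long periods.

## VI. Conclusion

For independent clusters with stationary availability, the minimax number of rounds is $\Phi\ln(1/\epsilon)$, up to a subpolynomial factor. It does not depend on whether the availability process mixes. Each cluster contributes one index, which combines the length of its absences with its importance, and only the largest index matters.

## Appendix

### A. Proof of Theorem 1

#### 1) Additional notation

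We analyze the run in which every gradient required by Algorithm 1 is delivered. On $\mathcal E_T$ this is the actual run. It thus suffices to bound its failure probability by $\delta$.

Fix a call of level $\ell$. Its *outer tickets* are those of the clusters of level above $\ell$. The weights (4) lie in $\{0\}\cup[1,(1-\sigma^2)^{-1}]$. The set $U(t)=\{k:Z_k(t)>0\}$ shrinks during the call.

We identify a point $x$ with the anchors all equal to $x$, and put
$$S_t(\mathbf a)=\sum_k\alpha_kZ_k(t)\nabla f_k(a_k),\qquad G_t(x)=S_t(x)+\mu_\ell x.$$
The map $G_t$ is the gradient of a strongly convex function, so it is invertible. For any map $S$ on anchors, write $S[\mathbf a,\mathbf b]=S(\mathbf a)-S(\mathbf b)$.

For random vectors and anchors, define $|v|^2=\mathbb E\|v\|^2/\mu_\ell$ and
$$\mathsf D_t(\mathbf a,\mathbf b)^2=\mathbb E\Big[\mu_\ell\sum_k\alpha_k\|a_k-b_k\|^2+\frac1L\sum_{k\in U(t)}\alpha_k\|\nabla f_k(a_k)-\nabla f_k(b_k)\|^2\Big].$$
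The distance $\mathsf D_t$ satisfies the triangle inequality and is nonincreasing in $t$. Let $\mathsf D_t^+$ be the same distance with all clients of level $\ell$ added to $U(t)$.

The *target* of an input $(\mathbf a,g,\Delta)$ received at time $s$ is
$$x=G_s^{-1}\big(g+S_s(\mathbf a)\big).$$
The input is *in range* if $\mathsf D_s(\mathbf a,x)\le\Delta$.

We compare the real call with two variants that share its coins, tickets and timetable.

- In the **ideal call**, every move returns its exact target. At level $0$, the ideal call is the real one.
- In the **hybrid call**, moves are executed, but their sub-calls are ideal.

The ideal call uses the weights of level-$\ell$ clients only at the boundaries of moves and during measurements. At those times the coins determine them. Therefore:

> $(\ast)$ The output of an ideal call is a function of its input, its own coins, and the outer tickets expired by its end.

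The input of a call is *admissible* if it is in range and there is a random variable $\omega$ such that:

- the outer tickets are independent and have the laws of Lemma 1;
- the input is a function of $\omega$ and of the outer tickets expired at the start of the call;
- the following four objects are mutually independent: $\omega$, the outer tickets, the availability of the clusters of level at most $\ell$, and the coins of the call and its descendants.

**Proposition 1.** *Let a call with admissible input $(\mathbf a,g,\Delta)$ and target $x$ end at time $e$. Put $\delta_0=dN\sqrt{2\kappa}\,B^5(3/B)^r$.*

*(i) The ideal output $\mathbf b$ satisfies $\mathsf D_e^+(\mathbf b,x)\le12\sigma\Delta$.*

*(ii) The real and ideal outputs differ with probability at most $\delta_0$ times the number of calls of positive level within the call, itself included.*

The proof is by induction on $\ell$. In Lemmas 2–5 we fix an admissible call of level $\ell\ge1$ and assume the proposition at level $\ell-1$.

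Let $\mathcal F_t$ be generated by $\omega$, the coins of all sub-calls, and the tickets of level at least $\ell$ expired by time $t$. By $(\ast)$, the hybrid and ideal executions of $\mathrm{Refine}_{\ell,r}$ are both adapted to $\mathcal F_t$. Given $\mathcal F_t$, the unexpired tickets are independent, with their original laws conditioned on $\tau_c>t$.

#### 2) Key lemmas and results

**Lemma 1 (Tickets are uniform).** *The tickets issued by a call of level $j$ are independent. For every round $t$ of its moves and every $k\in c$, we have $\mathbb P(\tau_c=t,\,k_c=k)=p_j\alpha_k/\alpha_c$.*

*Proof.* Independence follows from Assumption 1. Let $t\ominus i$ denote cyclic subtraction within the move. The probability equals
$$p_j\frac{\alpha_k}{\alpha_c}\sum_{i=0}^{h_c-1}\mathbb P\big(W_k(t\ominus i)=i\big).$$
By stationarity, the law of $W_k(u)$ does not depend on $u$. The sum is therefore one. ∎

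**Lemma 2 (Stability and noise).** *For random points $x,x'$,*
$$\mathsf D_t(x,x')\le|G_t(x)-G_t(x')|.\tag{7}$$
*Let $\mathbf a,\mathbf b$ be $\mathcal F_t$-measurable. Let $S$ be either $S_{t'}$ for a time $t'\ge t$ within the call, or a level-$\ell$ measurement $\hat S$ that starts at $t$. Then*
$$\big|(S-S_t)[\mathbf a,\mathbf b]\big|\le\sigma\,\mathsf D_t(\mathbf a,\mathbf b).\tag{8}$$

*Proof.* The gradients $\nabla f_k$ are cocoercive, and $Z_k(t)\ge1$ on $U(t)$. Hence
$$\mathsf D_t(x,x')^2\le\mathbb E\langle G_t(x)-G_t(x'),x-x'\rangle\le|G_t(x)-G_t(x')|\,\mathsf D_t(x,x').$$
This proves (7), at every level including $0$.

For (8), let $e_k=\nabla f_k(a_k)-\nabla f_k(b_k)$. Given $\mathcal F_t$, the vector in (8) is a sum of independent centered terms, one for each cluster contained in $U(t)$. The term of a cluster $c$ of level $j$ has second moment at most $\chi_c\sum_{k\in c}\alpha_k\|e_k\|^2$, with $\chi_c$ as follows. It suffices to show that $\chi_cL/\mu_\ell\le\sigma^2$.

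If $S=S_{t'}$, only levels $j\ge\ell$ contribute. The weights lie in $[0,2]$, so their conditional variance is at most one. We can take $\chi_c=\alpha_c$, and (3) gives $\chi_cL/\mu_\ell\le B^{-26}$.

If $S=\hat S$, only levels $j>\ell$ contribute. The ticket falls in the window with conditional probability $Z_k(t)p_jH_\ell$, for any $k\in c$. So we can take $\chi_c=2\alpha_c/(p_jH_\ell)$. Using $p_j\ge\sigma^2/T_j$, $\mu_\ell H_\ell\ge\mu_jH_j$, (3) and (6),
$$\frac{\chi_cL}{\mu_\ell}\le\frac{2\alpha_cL\,T_j}{\sigma^2\mu_jH_j}\le2B^{-13}\le\sigma^2.\qquad∎$$

**Lemma 3 (Accuracy of a move).** *In the hybrid call, let a move have an input in range, with target $x^\circ$, and end at time $e$. Then $\mathsf D_e(\mathbf b^n,x^\circ)\le\Delta/B$.*

*Proof.* Let the move start at time $s$. Let its $i$-th sub-call run from $t_i$ to $t_{i+1}$. Define
$$V_i(x)=\sum_k\alpha_kZ_k(t_i)\big(f_k(x)-f_k(x^\circ)-\langle\nabla f_k(x^\circ),x-x^\circ\rangle\big)+\frac{\mu_\ell}2\|x-x^\circ\|^2,$$
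$$M_i(y)=\min_x\Big\{V_i(x)+\frac\nu2\|x-y\|^2\Big\}.$$
The Moreau envelope $M_i$ is $\nu$-smooth. It is strongly convex with modulus $m=\mu_\ell\nu/(\mu_\ell+\nu)=\nu/B^2$, and its minimum is $M_i(x^\circ)=0$. All summands of $V_i$ are nonnegative, so
$$M_{i+1}\le M_i/(1-\sigma^2).\tag{9}$$
Let $\hat x_i=y_i-\nabla M_i(y_i)/\nu$ be the minimizer in the definition of $M_i(y_i)$. Put
$$\Psi_i(x,z)=M_i(x)+\frac m2\|z-x^\circ\|^2,\qquad\psi_i^2=\mathbb E\,\Psi_i(x_i,z_i).$$

*Step 1: one accelerated step.* Let $\hat z_i=x_i+B(\hat x_i-x_i)$. Nesterov's inequality states that
$$\Psi_i(\hat x_i,\hat z_i)\le(1-1/B)\,\Psi_i(x_i,z_i).\tag{10}$$
To verify it, translate so that $x^\circ=0$. Put $\gamma=1/B$, $q=\nabla M_i(y_i)$ and $\tilde z=(1-\gamma)z_i+\gamma y_i$. Then $y_i-x_i=\gamma(z_i-y_i)$ and $\hat z_i=\tilde z-\gamma q/m$. Smoothness and strong convexity give
$$M_i(\hat x_i)\le(1-\gamma)M_i(x_i)+\gamma\langle q,\tilde z\rangle-\frac{\gamma m}2\|y_i\|^2-\frac{\|q\|^2}{2\nu}.$$
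Add the identity $\frac m2\|\hat z_i\|^2=\frac m2\|\tilde z\|^2-\gamma\langle q,\tilde z\rangle+\frac{\|q\|^2}{2\nu}$. Convexity of $\|\cdot\|^2$ then yields (10).

The function $\sqrt{M_i}$ is $\sqrt{\nu/2}$-Lipschitz, and $z_{i+1}-\hat z_i=B(x_{i+1}-\hat x_i)$. Therefore
$$\sqrt{\Psi_i(x_{i+1},z_{i+1})}\le\sqrt{\Psi_i(\hat x_i,\hat z_i)}+\sqrt\nu\,\|x_{i+1}-\hat x_i\|.\tag{11}$$

*Step 2: the sub-calls.* Let $G'$ and $\mathsf D'$ denote $G$ and $\mathsf D$ with $\mu_{\ell-1}$ in place of $\mu_\ell$. Then $\mathsf D\le\mathsf D'\le B\mathsf D$. Moreover, $\mathsf D'$ is the sub-call's own distance at its start, and its distance $\mathsf D^+$ at its end.

Let $\xi_i$ be the target of the $i$-th sub-call. By the definitions,
$$G'_{t_i}(\xi_i)-G'_{t_i}(\hat x_i)=(S_{t_i}-S_s)[\mathbf a,x^\circ],\qquad G'_{t_i}(\hat x_i)-G'_{t_i}(x^\circ)=\nu(y_i-x^\circ).$$
We also have $\|y_i-x^\circ\|^2\le2\Psi_i(x_i,z_i)/m$. Lemma 2 now gives
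$$\mathsf D'_{t_i}(\xi_i,\hat x_i)\le\sigma\Delta,\qquad\mathsf D'_{t_i}(\hat x_i,x^\circ)\le2B\psi_i.\tag{12}$$

*Step 3: induction.* Jensen's inequality gives $\psi_0\le B\Delta$. Suppose $\psi_i\le B\Delta$. Then
$$\mathsf D'_{t_i}(\mathbf a,\xi_i)\le B\Delta+2B^2\Delta+\sigma\Delta\le3B^2\Delta,$$
so the input of the sub-call is in range.

By $(\ast)$, this input depends only on $\omega$, the coins of earlier sub-calls, and expired tickets of level at least $\ell$. The tickets of level $\ell$ are functions of the present call's coins and of level-$\ell$ availability. By Assumption 1 and Lemma 1, the input is admissible, with $\omega$ enlarged by the coins of the earlier sub-calls.

Proposition 1(i) and (12) give $\mathsf D'_{t_{i+1}}(\mathbf b^i,\hat x_i)\le37B^{-4}\Delta$. Combining this with (9)–(11),
$$\psi_{i+1}\le\Big(1-\frac1{4B}\Big)\psi_i+38B^{-4}\Delta\le B\Delta.$$
This closes the induction. It also gives $\psi_n\le153B^{-3}\Delta$, by the choice of $n$. Finally,
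$$\mathsf D_e(\mathbf b^n,x^\circ)\le37B^{-4}\Delta+2B\psi_n\le\Delta/B.\qquad∎$$

**Lemma 4 (Accuracy of refinement).** *In both the hybrid and the ideal call, every invocation of $\mathrm{Refine}_{\ell,i}$ has its input in range. Its output is within $\varepsilon_i\Delta$ of its target, in the distance $\mathsf D$ at its end time. Here $\varepsilon_i\le1/B$ in the hybrid call and $\varepsilon_i\le10\sigma$ in the ideal call.*

*Proof.* We show by induction on $i$ that an invocation with input in range has the stated accuracy and passes only inputs in range to its descendants. For $i=0$, Lemma 3 gives $\varepsilon_0=1/B$ in the hybrid call. In the ideal call, $\varepsilon_0=0$.

Let $i\ge1$. Let the invocation start at time $s$ with target $x$, and let its measurement run from $u$ to $u'$. By induction, $\mathsf D_u(\mathbf b,x)\le\varepsilon_{i-1}\Delta$, so $\mathsf D_u(\mathbf b,\mathbf a)\le2\Delta$. The target $x'$ of the second half satisfies
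$$G_{u'}(x')-G_{u'}(x)=(S_{u'}-\hat S)[\mathbf b,\mathbf a]+(S_{u'}-S_s)[\mathbf a,x].$$
Write $S_{u'}-\hat S=(S_{u'}-S_u)-(\hat S-S_u)$. Lemma 2 then gives $\mathsf D_{u'}(x',x)\le5\sigma\Delta$.

Thus $\mathsf D_{u'}(\mathbf b,x')\le(\varepsilon_{i-1}+5\sigma)\Delta\le2\Delta/B$, and the second input is in range. We may take $\varepsilon_i=5\sigma+2\varepsilon_{i-1}/B$, which preserves both bounds. ∎

The accuracy bound of Lemma 4 stalls at order $\sigma$. The distance between the hybrid and ideal executions, however, keeps shrinking.

**Lemma 5 (Erasure).** *Let $\mathbf b$ and $\tilde{\mathbf b}$ be the outputs of $\mathrm{Refine}_{\ell,r}$ in the hybrid and ideal calls, at the end time $e$. Then*
$$\mathsf D_e(\mathbf b,\tilde{\mathbf b})\le B^{-1}(3/B)^r\Delta.$$

*Proof.* Consider corresponding invocations of $\mathrm{Refine}_{\ell,i}$ that start at time $s$. Let their inputs be $(\mathbf a,g,\Delta)$ and $(\tilde{\mathbf a},\tilde g,\Delta)$, where tildes refer to the ideal call. Put
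$$v=g+S_s(\mathbf a),\qquad X=|v-\tilde v|,\qquad Y=\mathsf D_s(\mathbf a,\tilde{\mathbf a}).$$
We claim that the distance between their outputs is at most
$$\gamma_i\Delta+P_iX+8\sigma Y,\qquad\text{where }\gamma_i=B^{-1}(3/B)^i,\quad P_i=(1+12\sigma)^i\le2.\tag{13}$$

For $i=0$, Lemmas 3 and 4 place the hybrid output within $\Delta/B$ of $G_s^{-1}(v)$. The ideal output is $G_s^{-1}(\tilde v)$. So (7) proves (13).

Assume (13) for $i$, and consider invocations of depth $i+1$. Let $\mathbf b'$ and $\tilde{\mathbf b}'$ be the outputs of their first halves. These are at distance at most
$$Y'=\gamma_i\Delta+P_iX+8\sigma Y.$$
Let the measurement end at time $u'$. In the second half, $v$ is replaced by
$$v'=g'+S_{u'}(\mathbf b')=v+(S_{u'}-\hat S)(\mathbf b')+(\hat S-S_s)(\mathbf a).$$
The same identity holds with tildes and with the *same* maps $S_s$, $S_{u'}$ and $\hat S$. Subtract the two identities and apply (8) twice to each bracket. This gives
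$$|v'-\tilde v'|\le X+2\sigma Y'+2\sigma Y.$$
By (13), the final distance is at most
$$\gamma_i\frac{2\Delta}B+P_i(X+2\sigma Y'+2\sigma Y)+8\sigma Y'\le\frac{2\gamma_i}B\Delta+P_iX+4\sigma Y+12\sigma Y'.$$
Substituting $Y'$ proves (13) for $i+1$, since $12\sigma\le1/B$ and $96\sigma^2\le4\sigma$.

At the root the inputs coincide, so $X=Y=0$. ∎

#### 3) Core of the proof

*Proof of Proposition 1.* At level $0$, part (ii) is trivial. For part (i), the target satisfies $x-g/\mu_0=S_s[\mathbf a,x]/\mu_0$. Jensen's inequality gives $\mathbb E\|S_s[\mathbf a,x]\|^2\le4L\Delta^2$. The squared output distance is therefore at most $4L(\mu_0+L)\Delta^2/\mu_0^2\le\sigma^2\Delta^2$.

Now let $\ell\ge1$.

(i) By Lemma 4, the ideal refinement ends within $10\sigma\Delta$ of $x$ in $\mathsf D_e$. The level-$\ell$ clients missing from $U(e)$ are exactly those of the selected clusters. Step 3 of $\mathrm{Solve}_\ell$ restores their original anchors.

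Selection has probability $\sigma^2$ and is independent of $(\mathbf a,x)$. These clients thus contribute at most $\sigma^2\Delta^2$ to $(\mathsf D_e^+)^2$. Rounding adds a distance of at most
$$\Big((\mu_\ell+L)\,d\sum_k\alpha_k\eta_k^2\Big)^{1/2}=\sigma\Delta.$$
The total is at most $12\sigma\Delta$.

(ii) By Lemma 4 and the proof of Lemma 3, all sub-call inputs in the hybrid call are admissible. If the real and hybrid calls differ, then some real sub-call differs from its ideal version *on the input it receives in the hybrid call*. The induction hypothesis and a union bound control this event.

It remains to compare the hybrid and ideal calls. A randomly shifted grid of mesh $\eta$ separates two real numbers with probability at most their distance divided by $\eta$. Step 3 acts identically in both calls. By Cauchy–Schwarz and Lemma 5, the rounded outputs differ with probability at most
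$$\sum_k\frac{\mathbb E\|b_k-\tilde b_k\|_1}{\eta_k}\le\frac{dN}{\sigma\Delta}\sqrt{\frac{\mu_\ell+L}{\mu_\ell}}\;\mathsf D_e(\mathbf b,\tilde{\mathbf b})\le\delta_0.\qquad∎$$

*Proof of Theorem 1.* Run Main with ideal calls of level $J$. There are no outer tickets, and every target is $w^*$. By $(\ast)$, each input depends only on earlier coins.

The first input is in range because $(\mu+L)R^2\le2LR^2$. By Proposition 1(i), all later inputs are in range too. All inputs are therefore admissible, and the output satisfies
$$\mathbb E\|\bar{\mathbf a}-w^*\|^2\le2\kappa R^2\,4^{-I}\le\epsilon\delta R^2/2.$$
By Markov's inequality, it fails to be $\epsilon$-accurate with probability at most $\delta/2$.

By Proposition 1(ii) and the count in Section IV-C, the real run differs from this run with probability at most
$$IB^{16}\sqrt\kappa\,\delta_0=\sqrt2\,IdN\kappa\,B^{21}(3/B)^r\le\delta/2.$$
The last step uses $(3/B)^r\le B^{-r/2}\le B^{-21}e^{-\Lambda}$. The number of rounds was bounded in Section IV-C. ∎

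### B. Proof of Theorem 2

The notation of this part is independent of Appendix A. Let $C_1,\dots,C_m$ be disjoint sets of clients with importances $\alpha(C_i)\ge\beta$. Their indices are read modulo $m$. For an availability path, define
$$\iota_0=1,\qquad\iota_t=\iota_{t-1}+\mathbb 1\{A_t\cap C_{\iota_{t-1}}\ne\emptyset\}.$$
Put $a=\beta(L-\mu)/4$, and let $q\in(0,1)$ solve $a(1-q)^2=\mu q$. We take $w_0=0$.

**Lemma 6.** *For all $n\ge1$ and $Q$, there is a random quadratic instance of dimension $20(Q+1)n^2$ that satisfies Assumption 3, has $\|w^*\|=R$, and has the following property. On every availability path with $\iota_T\le n$, every algorithm with $T$ rounds and at most $Q$ queries has $\|\hat w-w^*\|^2\ge q^{2n}R^2/4$ with probability at least $1/2$.*

*Proof.* Let $p=2n$ and $D=5(Q+1)p$. Define symmetric matrices $E_i$ by $x^\top E_ix=(x_i-x_{i+1})^2$ for $i<p$, and $x^\top E_px=(1-q)x_p^2$. Set
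$$K_k=\mu\,\mathrm{Id}+\sum_{i\le p:\ k\in C_i}\frac a{\alpha(C_i)}E_i.$$
Since $\sum_iE_i\preceq4\,\mathrm{Id}$, the eigenvalues of $K_k$ lie in $[\mu,L]$.

Identify $\mathbb R^{pD}$ with the $p\times D$ matrices. Fix a unit vector $\vartheta\in\mathbb R^D$, and let $O$ be a uniformly random orthogonal map of $\mathbb R^{pD}$. With $X=O^\top w$, define
$$F_k(w)=\tfrac12\operatorname{tr}(X^\top K_kX)-b\,e_1^\top X\vartheta.$$
By the equation for $q$, the matrix $\sum_k\alpha_kK_k=\mu\,\mathrm{Id}+a\sum_iE_i$ maps $(q^i)_{i\le p}$ to a positive multiple of $e_1$. Hence $O^\top w^*$ is proportional to $(q^i)_{i\le p}\,\vartheta^\top$. Choose $b$ so that $\|w^*\|=R$.

*Revealed information.* Fix the algorithm's coins. For a subspace $Y\subseteq\mathbb R^D$, let $\mathcal V(Y,i)$ consist of the matrices whose first $i$ rows lie in $Y+\mathbb R\vartheta$ and whose other rows lie in $Y$. We maintain such a space $\mathcal V$, starting from $\mathcal V(\{0\},1)$. We reveal to the algorithm the restriction of $O$ to $\mathcal V$.

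Process the queries of round $t$ one at a time. For a query $w$, reveal the component $X_\perp$ of $O^\top w$ orthogonal to $\mathcal V$, and add its rows to $Y$. Afterwards $O^\top w\in\mathcal V$. At the end of the round, raise $i$ to $\iota_t$. Treat the output as one more query.

The matrix $K_k$ is tridiagonal, and it couples rows $i$ and $i+1$ only if $k\in C_i$. So all answers of the round lie in $O\mathcal V$ and are determined by the revealed information.

Each revelation specifies $O$ or $O^\top$ on vectors determined by earlier revelations. Hence $O$ remains conditionally uniform among the orthogonal maps with the revealed restriction. In particular, a nonzero $X_\perp$ has the direction of a standard Gaussian element of $\mathcal V^\perp$. The rows of that element are independent. The first $i$ are Gaussian in $(Y+\mathbb R\vartheta)^\perp$, and the others are Gaussian in $Y^\perp$.

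*The direction $\vartheta$ stays far from $Y$.* Let $\vartheta'$ be the projection of $\vartheta$ onto $Y^\perp$. Add the rows of $X_\perp$ in order. The first $i$ rows leave $\vartheta'$ unchanged.

Each later row, projected onto the current $Y^\perp$, is isotropic in dimension at least $4(Q+1)p$. It lowers $\|\vartheta'\|^2$ by at most $1/(4(Q+1)p)$ in expectation. The total expected loss is at most $1/4$. Thus $\|\vartheta'\|^2\ge1/2$ at the end with probability at least $1/2$.

Since $\iota_T\le n$, rows $n+1,\dots,2n$ of $O^\top\hat w$ lie in $Y$. On the event above,
$$\|\hat w-w^*\|^2\ge\|\vartheta'\|^2\,\frac{q^{2n}}{1+q^{2n}}\,R^2\ge\frac{q^{2n}R^2}4.\qquad∎$$

*Proof of Theorem 2.* Let $n=n_\beta$ be the largest integer with $q^{2n}>4\epsilon$. The equation for $q$ gives
$$\ln\frac1q=2\operatorname{arsinh}\frac1{\sqrt{\beta(\kappa-1)}}\le\min\Big\{\frac2{\sqrt{\beta(\kappa-1)}},\ \ln\frac6\beta\Big\}.$$
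Since $\epsilon\le(\beta/13)^2$, we have $n\ge1$, and both stated estimates of $n_\beta$ follow.

By Lemma 6, the algorithm fails on some instance with probability at least $\frac12\mathbb P(\iota_T\le n)$. Therefore
$$\mathbb P(\iota_T\le n)<1/4.\tag{14}$$

(a) Take $m=1$, with $C_1$ the given set. By (14), $T/h\ge\mathbb E[\iota_T-1]\ge3n/4$.

(b) Let $C_1,\dots,C_m$ be the given clusters. If $T\le h$, then $\iota_T=1$ with probability at least $1/4$, which contradicts (14). So $T>h$.

Cover the horizon by $\lceil T/h\rceil$ windows of $h$ rounds. With probability at least $1-T(3/4)^m\ge1/2$, every window has an entirely absent cluster. In such a window, $\iota$ increases at most $m-1$ times. On this event, $\iota_T\le m\lceil T/h\rceil\le2mT/h$. By (14), $2mT/h>n$. ∎

## References

[1] A. Rodio, F. Faticanti, O. Marfoq, G. Neglia, and E. Leonardi, "Federated learning under heterogeneous and correlated client availability," *IEEE INFOCOM*, 2023. arXiv:2301.04632.

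[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *ICML*, 2023.

[4] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines, "First order methods with Markovian noise: From acceleration to variational inequalities," *NeurIPS*, 2023.

[5] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," *NeurIPS*, 2021.

[6] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," *NeurIPS*, 2022.

[7] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," *ICLR*, 2025.

[8] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

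[9] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," *NeurIPS*, 2025.

[10] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Mathematical Programming*, 2018.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[12] O. Shamir, "Without-replacement sampling for stochastic gradient methods," *NeurIPS*, 2016.

[13] G. Malinovsky, A. Sailanbayev, and P. Richtárik, "Random reshuffling with variance reduction: New analysis and better rates," arXiv:2104.09342, 2021.

[14] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *Journal of Computer and System Sciences*, 1999.

[15] W. M. Hoza and A. R. Klivans, "Preserving randomness for adaptive algorithms," arXiv:1611.00783, 2016.

[16] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

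[17] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[18] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[19] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[22] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *IEEE FOCS*, 2023.
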